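# How Many Levels Must a State Approximation Have? Lower Bounds for Nonlinear Filters, With Matching Constructions for Two Scalar Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate nonlinear filters obtained by replacing a hidden process, with values in $[-1,1]$ and arbitrary dynamics, by a process with at most $A$ possible values (levels) per time step. Kalogerias and Petropulu proved that such filters converge on each fixed horizon $T$ if the approximation converges to the state. We ask how $A$ must grow with $T$ when the approximation is designed optimally. For every continuous, time invariant, conditionally Gaussian sensor that distinguishes the states $\pm1$, we construct states on which all approximations with at most $c(\log T)^{1/4}$ levels have mean square error bounded away from zero. The threshold rises to $c(\log T)^{1/2}$ if the noise covariance depends on the state. For fixed accuracy, both orders are attained with levels in $[-2,2]$: the first for the scalar additive sensor, the second for a scalar variance sensor. If accuracy is required uniformly on the high probability event of Kalogerias and Petropulu, then, for the additive sensor and unrestricted real levels, the optimal number of levels is $(2+o(1))\log T/\log\log T$. These results concern the number of levels, not computational cost.

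**Keywords.** Approximate Nonlinear Filtering, State Quantization, Lower Bounds, Random Coding, Poisson-Dirichlet Weights.

## 1 Introduction

The Minimum Mean Squared Error (MMSE) estimate of a hidden process is a ratio of two integrals over its paths. A standard way to approximate it is to keep the observations and integrate over the paths of a simpler process, typically one with finitely many levels [2, 3].

Kalogerias and Petropulu [1] justified this substitution for bounded states with arbitrary dynamics, observed in conditionally Gaussian noise. If the approximation converges to the state in probability, the resulting filter converges to the optimal one on every finite horizon. The convergence is uniform on an explicit event of high probability. For the uniform quantizer, their estimates certify a fixed accuracy up to time $T$ with $\exp(O(T\log T))$ levels. They also suggest looking for better designs, such as stochastic quantizers.

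In this paper, we determine how much any design can gain. The designer knows the law of the state and the horizon, and freely chooses the levels and the entire joint law of the approximation. For states in $[-1,1]$ and fixed small accuracy, the worst case number of levels is as follows.

| Sensor | Error criterion | Optimal number of levels |
|---|---|---|
| $\mathcal N(x,1)$ | mean square, at time $T$ | $\Theta((\log T)^{1/4})$ |
| $\mathcal N(0,1/(3-x))$ | mean square, at time $T$ | $\Theta((\log T)^{1/2})$ |
| $\mathcal N(x,1)$ | uniform on the event of [1], for all $t\le T$ | $(2+o(1))\log T/\log\log T$ |

The first two constructions use levels in $[-2,2]$, and the third uses unrestricted real levels. The mean square lower bounds hold for every continuous, time invariant Gaussian sensor that distinguishes $\pm1$, with exponent $1/2$ whenever the covariance depends on the state. In particular, no finite level design extends the theorem of [1] to an infinite horizon.

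Time uniform and time averaged approximation results are available for Markov states under ergodicity or minorization conditions; see [4] and the recent perturbation theories [5, 6]. We make no such assumption. The closest sharp result we know is static. Ma, Wu and Yang [7] showed that approximating a Gaussian mixture with bounded mixing law to accuracy $\epsilon$ takes $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ atoms. Their atoms are adapted to one distribution, whereas our levels must serve all observation histories at once. Their lower bound does not transfer either, since an accurate filter need not come from an accurate observation density. To our knowledge, neither a lower bound valid for all finite level designs nor a subpolynomial construction for arbitrary states was previously available.

Several tools are borrowed. The mean square lower bound combines Shannon's random codes [8], the degraded observer of Wyner's wiretap channel [9], and Warren's count of sign patterns [10]. The matching construction uses a known invariance of Poisson-Dirichlet weights [11, 12], which has also been used for channel simulation [13]. Its new ingredient is a very accurate representation of exponentials, up to a common factor, by *fractional powers* of two level likelihoods. The uniform construction is a reweighted dithered quantizer [14].

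Section 2 describes the model and recalls two known facts. Section 3 states the three main theorems, which are proved in Sections 4, 5 and 6. Section 7 concludes.

*Notation*: Logarithms are natural, $[K]=\{1,\dots,K\}$, and $*$ denotes convolution. The letters $c,C$ denote positive constants that may change from line to line and, unless indicated, depend only on the sensor. Symbols introduced in a proof section are local to that section.

## 2 System Model & Technical Preliminaries

### 2.1 Hidden Model: States & Sensors

A *state* is any process $(X_t)_{t\ge0}$ with values in $[-1,1]$. Given the state, the observations $\mathbf y_t\in\mathbb R^N$ are independent, with densities $g_{X_t}$.

**Assumption 1 (Sensor).** For $x$ in an interval $\mathcal Z\supseteq[-1,1]$, $g_x$ is the density of $\mathcal N(\boldsymbol\mu(x),\mathbf C(x))$. The functions $\boldsymbol\mu$ and $\mathbf C\succ0$ are continuous, and $g_1\ne g_{-1}$.

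Set $q=4$ if $\mathbf C$ is constant on $[-1,1]$, and $q=2$ otherwise. Also, let
$$d_0=\int\frac{2g_1g_{-1}}{g_1+g_{-1}}>0,$$
which is the MMSE for estimating a fair sign from a single observation.

Our constructions concern two scalar sensors of the form
$$g_x(y)=g_0(y)\,e^{xs(y)-\psi(x)}.\tag{1}$$

- The *additive sensor* is $\mathcal N(x,1)$ on $\mathcal Z=\mathbb R$. Here $s(y)=y$, $\psi(x)=x^2/2$ and $q=4$.
- The *variance sensor* is $\mathcal N(0,1/(3-x))$ on $\mathcal Z=[-2,2]$. Here $s(y)=y^2/2$, $\psi(x)=-\frac12\log(1-x/3)$ and $q=2$.

The covariance normalization in [1] amounts to rescaling the observations and plays no role here.

### 2.2 Filters & Finite Level Approximations

An *$A$-level approximation* is a process $X^A$ such that each $X^A_t$ lies in a deterministic subset of $\mathcal Z$ with at most $A$ points. The subset may depend on $t$. The approximate filtering operator of [1] is
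$$\mathcal E^A_t(y_0,\dots,y_t)=\frac{\mathbb E\big[X^A_t\prod_{i\le t}g_{X^A_i}(y_i)\big]}{\mathbb E\big[\prod_{i\le t}g_{X^A_i}(y_i)\big]},\tag{2}$$
where the $y_i$ are held fixed in the expectations. It depends only on the law of $X^A$, which we do not require to be close to that of $X$. Using $X$ in (2) gives the optimal filter $\widehat X_t$. When arguments are omitted, both filters are evaluated at the true observations.

### 2.3 Sign Patterns & Stable Weights

**Lemma 1 (Sign Patterns [10]).** *A list of $P\ge1$ real polynomials of degree at most $d\ge1$ in $V$ variables takes at most $(8edP)^V$ sign patterns in $\{-,0,+\}^P$.*

The published bound is $(8edP/V)^V$ for $P\ge V$. For $P<V$, the trivial bound $3^P$ suffices.

**Lemma 2 (Stable Weights [11, 12]).** *Let $0<m<1$, let $\Gamma_k$ be the arrival times of a unit rate Poisson process, and independently let $\omega_k$ be i.i.d. with law $\mathbb Q$. Let $\Lambda>0$ and $Z$ be bounded measurable functions, and let $\Pi$ be the probability measure proportional to $\Lambda^m\,d\mathbb Q$. Then*
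$$\mathbb E\left(\frac{\sum_k\Gamma_k^{-1/m}\Lambda(\omega_k)Z(\omega_k)}{\sum_k\Gamma_k^{-1/m}\Lambda(\omega_k)}-\Pi(Z)\right)^2=(1-m)\operatorname{Var}_\Pi(Z).$$

A proof is recalled in the Appendix. Note that the error does not grow with the variability of $\Lambda$, which will be the likelihood of a whole path.

## 3 Problem Formulation & Main Results

Let $A^{\rm ms}(T,\delta)$ be the least $A$ such that every state has an $A$-level approximation with $\mathbb E(\mathcal E^A_T-\widehat X_T)^2\le\delta$.

**Theorem 1 (Lower Bound for All Designs).** *Under Assumption 1, there exist $c>0$ and, for each $T$, a state such that, as $T\to\infty$, $\mathbb E(X_T-\widehat X_T)^2\to0$ and*
$$\inf\ \mathbb E(\mathcal E^A_T-\widehat X_T)^2\ge d_0-o(1).$$
*The infimum is over all approximations with $A\le c(\log T)^{1/q}$ levels.*

Thus the optimal filter is almost exact, while no approximate filter does appreciably better than one that discards the entire past.

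**Theorem 2 (Matching Construction).** *Consider the additive or the variance sensor, and let $\delta>0$. There is $C_\delta$ with the following property. For all $T\ge2$, all $A\ge C_\delta(\log T)^{1/q}$ and every state, one can draw at random, independently of the data, the law of an $A$-level approximation on a uniform grid in $[-2,2]$, so that*
$$\max_{t\le T}\ \mathbb E(\mathcal E^A_t-\widehat X_t)^2\le\delta.$$
*The expectation includes the draw. Hence a deterministic design achieves error at most $\delta$ at any prescribed time $t\le T$, or on average over $t\le T$.*

For these two sensors and fixed $\delta\in(0,d_0)$, the two theorems give
$$A^{\rm ms}(T,\delta)=\Theta\big((\log T)^{1/q}\big).$$

Next, we turn to the mode of convergence used in [1]. For $N=1$, its event is a cube $\widehat\Omega_T=\{\max_{t\le T}|y_t|<R_T\}$ with $R_T=\Theta(\sqrt{\log T})$. Fix any such sequence $R_T$ and define
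$$\mathcal U(A,T)=\sup_X\ \inf_{X^A}\ \max_{t\le T}\ \sup_{\widehat\Omega_T}\ |\mathcal E^A_t-\widehat X_t|.$$

**Theorem 3 (Threshold for Uniform Accuracy).** *Consider the additive sensor, with levels anywhere in $\mathbb R$. Fix $\vartheta\in(0,1)$ and let $T\to\infty$.*

*(a) If $A\ge(2+\vartheta)\log T/\log\log T$, then $\mathcal U(A,T)\to0$.*

*(b) If $A\le(2-\vartheta)\log T/\log\log T$, then $\mathcal U(A,T)\ge1-o(1)$.*

For comparison, consider a fixed $A$-cell quantizer applied to the state, as in the example of [1], with the additive sensor. Some cell contains two points at distance at least $1/A$. Let a fair sign decide at which of them the state stays before time $T$, and let $X_T$ be that sign. If $A=o(\sqrt T)$, the optimal filter recovers the sign, while the quantized filter ignores the past. Such quantizers therefore need at least order $\sqrt T$ levels.

**Remark 1.** The state in Theorem 1 can be taken to be a time homogeneous Markov chain with absolutely continuous marginals. The state we construct follows one of finitely many paths. Assign to each pair (path, time) its own short interval near the original value, with all intervals disjoint, and draw $X_t$ uniformly from it. The joint law of the path index and the observations changes arbitrarily little in total variation. The proof uses bounded losses, so its conclusion persists. ∎

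**Remark 2.** A single state defeats every finite $A$. Concatenate independent copies of the states of Theorem 1 with $T=2,4,8,\dots$. Given the observations of earlier blocks, (2) is the filter of some $A$-level approximation of the current block. Hence $\limsup_t\mathbb E(\mathcal E^A_t-\widehat X_t)^2\ge d_0$ for every $A$ and every design. ∎

## 4 Proof of Theorem 1

Among $T$ observations there are many outliers, and these can resolve about $(\log T)^{1/q}$ state values. We build a code that cannot be decoded without this information, and show that (2) has too few degrees of freedom to use it.

### 4.1 A Preliminary Result

**Lemma 3 (Resolving Outliers).** *There is $C_1$ such that, for every $K\ge2$, one can find a law $\nu$ on distinct points $x_1,\dots,x_K\in[-1,1]$ and disjoint balls $y_k+\mathcal B\subset\mathbb R^N$, $k\in[K]$, with the following properties. If $X\sim\nu$ and $Y\sim g_X$, then*
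$$\mathbb P(X=x_j\mid Y=y)\le e^{-|j-k|},\qquad y\in y_k+\mathcal B.\tag{3}$$
*Moreover, the infimum $p_{\min}$ of the density $p$ of $Y$ over these balls satisfies $p_{\min}\operatorname{vol}(\mathcal B)\ge e^{-C_1K^q}$.*

*Proof.* If $q=4$, choose a unit vector $\mathbf e$ for which $\theta(x)=\mathbf e^{\mathsf T}\mathbf C^{-1}\boldsymbol\mu(x)$ is nonconstant on $[-1,1]$, and put $y(u)=u\mathbf e$. If $q=2$, do the same with $\theta(x)=-\frac12\mathbf e^{\mathsf T}\mathbf C^{-1}(x)\mathbf e$, and put $y(u)=\sqrt u\,\mathbf e$. In both cases, uniformly in $x,x'\in[-1,1]$,
$$\frac{d}{du}\log\frac{g_{x'}(y(u))}{g_x(y(u))}=\theta(x')-\theta(x)+O(u^{-1/2}).$$

Let $b>0$ be the length of $\theta([-1,1])$, and choose the $x_j$ with $\theta(x_{j+1})-\theta(x_j)=b/K$. Set $u_k=DK(K+k)$ and $y_k=y(u_k)$. For a large constant $D\ge8/b$, the derivative above is at least $b/(2K)$ when $(x,x')=(x_j,x_{j+1})$ and $u\ge u_1$.

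Choose $\nu$ so that $\nu_{j+1}g_{x_{j+1}}=\nu_jg_{x_j}$ at $y(u_j+DK/2)$. At $y_k$, the quantity $\log(\nu_{j+1}g_{x_{j+1}}/\nu_jg_{x_j})$ is then at least $2$ for $j<k$, and at most $-2$ for $j\ge k$.

We have $\|y_k\|^2\le CK^q$ and $\|\nabla\log g_x(y)\|\le C(1+\|y\|)$. So these inequalities hold with $\pm1$ in place of $\pm2$ on balls of radius $cK^{-2}$, which gives (3). The balls are disjoint, since the $y_k$ are separated by a constant. The last claim follows from $p(y)\ge e^{-C(1+\|y\|^2)}$. ∎

### 4.2 The Key Lemma

**Lemma 4 (An Inaccessible Sign).** *There exist $c>0$, numbers $\gamma_T\to0$ and states with $X_T\in\{\pm1\}$ such that $X_T$ can be recovered from $\mathbf y_0,\dots,\mathbf y_{T-1}$ with error probability at most $\gamma_T$, while*
$$\Big|\mathbb E\big[X_T\,\mathbf 1\{\mathcal E^A_T(\mathbf y_0,\dots,\mathbf y_{T-1},y)>\tau\}\big]\Big|\le\gamma_T\tag{4}$$
*for all $y\in\mathbb R^N$, all $\tau\in\mathbb R$ and all approximations with $A\le c(\log T)^{1/q}$ levels.*

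*Proof.* Apply Lemma 3 with $K=\lfloor(\log T/(4C_1))^{1/q}\rfloor$. It suffices to treat $A=\lfloor e^{-8}K\rfloor$. Put
$$\alpha=Kp_{\min}\operatorname{vol}(\mathcal B)\ge T^{-1/4},\qquad n=T\alpha\ge T^{3/4}.$$

*Step 1: a degraded observation.* If $Y=y_k+v$ with $v\in\mathcal B$, then with probability $p_{\min}/p(Y)$ erase $k$ and output $G=(\star,v)$. In all other cases, output $G=Y$. An erasure has probability $\alpha$, and given $G=(\star,v)$ the index $k$ is uniform on $[K]$.

Write $X=x_j$. Given an erasure, (3) yields $\mathbb E|k-j|\le2$. The entropy of $k-j$ is therefore at most $2+\log\sum_{d\in\mathbb Z}e^{-|d|}<3$. Hence the mutual informations $I=I(X;Y)$ and $I'=I(X;G)$ satisfy
$$I-I'=I(X;Y\mid G)\ge\alpha(\log K-3).\tag{5}$$

*Step 2: the state.* Draw $M=\lceil e^{TI-n}\rceil$ independent codewords $x^w\sim\nu^{\otimes T}$, and independent fair signs $b_w$. For $W$ uniform on $[M]$, let
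$$(X_0,\dots,X_{T-1})=x^W,\qquad X_T=b_W.$$
Let $\mathbf G=(G_t)_{t<T}$ be obtained by degrading the first $T$ observations independently. Define
$$\imath_w=\sum_{t<T}\log\frac{\mathbb P(X=x^w_t\mid Y=\mathbf y_t)}{\nu(x^w_t)},$$
and define $\imath'_w$ in the same way from $\mathbf G$.

Averaged over the code, $\imath_W$ and $\imath'_W$ are sums of $T$ i.i.d. terms with means $I$ and $I'$. Each term has second moment at most $4K$, because $r\log^2r\le1$ on $[0,1]$. By Chebyshev's inequality, each sum is within $n/2$ of its mean, except with probability $16KT/n^2=o(1)$.

For $w\ne W$, Markov's inequality gives $\mathbb P(\imath_w\ge TI-n/2)\le e^{-TI+n/2}$. So the decoder with threshold $TI-n/2$ recovers $W$ with error probability $o(1)$.

*Step 3: the degraded observer is left with a long list.* Given the code and $\mathbf G$, the posterior of $W$ is
$$\pi(w)=\frac{e^{\imath'_w}}{ML},\qquad L=\frac1M\sum_we^{\imath'_w}.$$
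Here $L$ is the density of the law of $\mathbf G$, given the code, with respect to the i.i.d. law. Hence $\mathbb P(L<e^{-n/2})\le e^{-n/2}$. By (5), with probability $1-o(1)$,
$$\pi(W)\le e^{-T(I-I')+2n}\le(e^5/K)^n\le(e^3A)^{-n}=:\pi_0.\tag{6}$$
The set $J$ of erased times has binomial size with mean $n$. Thus $|J|\le n(1+1/K)$, except with probability $K^2/n=o(1)$.

*Step 4: counting filters.* Given $\mathbf G$, the first $T$ observations are determined by the erased indices $\mathbf k\in[K]^J$. Let $\mathcal S_J$ be the class of indicators of sets of the form
$$\Big\{\mathbf k:\ \sum_{\mathbf a\in[A]^J}c_{\mathbf a}\prod_{t\in J}h_{t,a_t,k_t}>0\Big\},$$
with arbitrary real parameters $c_{\mathbf a}$ and $h_{t,a,k}$.

The inequality $\mathcal E^A_T>\tau$ is equivalent to $\mathbb E[(X^A_T-\tau)\prod_{t\le T}g_{X^A_t}(y_t)]>0$. So, for each value of $\mathbf G$, the indicator in (4) belongs to $\mathcal S_J$. To see this, take $h_{t,a,k}$ to be the likelihood of the $a$-th level of time $t$ at the $k$-th possible value of $\mathbf y_t$.

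Apply Lemma 1 to $K^{|J|}$ polynomials of degree $|J|+1$ in $A^{|J|}+AK|J|$ variables. If $|J|\le n(1+1/K)$, then $A^{|J|}\le(eA)^n$, and for large $T$ we obtain
$$\log(2|\mathcal S_J|)\le n^3(eA)^n.\tag{7}$$

*Step 5: the signs.* For a fixed code, fixed signs and $S\in\mathcal S_J$,
$$\mathbb E[b_WS(\mathbf k)\mid\mathbf G]=\sum_wb_w\,r_w(S),\qquad0\le r_w(S)\le\pi(w),$$
and $r_w(S)$ does not depend on the signs. The terms with $\pi(w)>\pi_0$ contribute at most $\mathbb P(\pi(W)>\pi_0\mid\mathbf G)$ in absolute value. This has mean $o(1)$ by (6).

The other terms satisfy $\sum r_w(S)^2\le\pi_0$. Whenever (7) holds, the maximal inequality for Rademacher sums bounds their expected maximal contribution over $\mathcal S_J$ by
$$\sqrt{2\pi_0\log(2|\mathcal S_J|)}\le\sqrt{2n^3}\,e^{-n}.$$
Consequently, $\mathbb E\max_{S\in\mathcal S_J}|\mathbb E[b_WS(\mathbf k)\mid\mathbf G]|$ is $o(1)$ on average over codes and signs. Fix a code and signs for which this quantity plus the decoding error is $o(1)$. Then (4) holds for all designs simultaneously. ∎

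### 4.3 Finishing the Proof of Theorem 1

Let $F_y$ be $\mathcal E^A_T(\mathbf y_0,\dots,\mathbf y_{T-1},y)$ clipped to $[-1,1]$, and let $\phi_\pm(r)=(r\mp1)^2$. We have
$$\phi_\pm(F_y)=\phi_\pm(-1)+\int_{-1}^1\phi_\pm'(\tau)\mathbf 1\{F_y>\tau\}\,d\tau.$$
Taking $\tau$ below all levels in (4) shows that $|\mathbb EX_T|\le\gamma_T$. Hence $|\mathbb E[X_T\phi_\pm(F_y)]|\le8\gamma_T$, and
$$
\begin{aligned}
\mathbb E(\mathcal E^A_T-X_T)^2&\ge\sum_\pm\int g_{\pm1}(y)\,\mathbb E\Big[\frac{1\pm X_T}2\,\phi_\pm(F_y)\Big]dy\\
&\ge\int\min_r\frac{g_1(y)\phi_+(r)+g_{-1}(y)\phi_-(r)}2\,dy-8\gamma_T=d_0-8\gamma_T.
\end{aligned}
$$
Also, $\mathbb E(X_T-\widehat X_T)^2\le4\gamma_T$. By orthogonality, $\mathbb E(\mathcal E^A_T-\widehat X_T)^2\ge d_0-12\gamma_T$. ∎

## 5 Proof of Theorem 2

The construction rests on two observations. First, a factor that depends only on the observations cancels in (2), so the likelihood need only be reproduced up to such a factor. Second, Lemma 2 lets us use $m$-th powers of finite level likelihoods, at a one time cost of order $1-m$. These powers span an infinite dimensional space.

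Throughout this section,
$$m\in[5/6,1),\qquad\eta=1-m,\qquad\lambda=C_0\log(1/\eta),\qquad\kappa=\lambda/m^2,\qquad\Delta=m/\lambda.$$
Here $C_0$ is a sufficiently large absolute constant. The constants $c,C$ do not depend on $m$ or $C_0$. Let $\varphi(U)=\sqrt{\lambda/2\pi}\,e^{-\lambda U^2/2}$.

### 5.1 Two Lemmata From Fourier Analysis

Let $\mathcal D=\{U\in\mathbb C:|\operatorname{Im}U|\le2\}$. For $f$ continuous on $\mathcal D$, analytic inside and real on $\mathbb R$, put
$$\|f\|=\sup_{U\in\mathcal D}e^{3|\operatorname{Re}U|}|f(U)|.$$

**Lemma 5 (Deconvolution).** *If $\|f\|<\infty$, then $f=\cosh^m*\,p$ on $\mathbb R$ for a real function $p$ with $|p(\tau)|\le C\eta^{-1}\|f\|e^{-2|\tau|}$.*

*Proof.* Write $\hat f(\omega)=\int f(U)e^{-i\omega U}dU$, which is analytic for $|\operatorname{Im}\omega|<3$. Shifting the contour to $\operatorname{Im}U=\pm2$ gives
$$|\hat f(\omega)|\le2\|f\|e^{-2|\operatorname{Re}\omega|},\qquad|\operatorname{Im}\omega|\le2.$$
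Direct differentiation gives $(\partial^2-m^2)\cosh^m=m\eta S$, where $S=\cosh^{m-2}$. By Euler's beta integral,
$$\hat S(\omega)=\frac{2^{1-m}}{\Gamma(2-m)}\,\Gamma\Big(\frac{2-m+i\omega}2\Big)\Gamma\Big(\frac{2-m-i\omega}2\Big).$$
Thus $1/\hat S$ is entire. By Stirling's formula, it is bounded by $Ce^{\pi|\operatorname{Re}\omega|/2}$ for $|\operatorname{Im}\omega|\le2$.

Define the real function $p$ by
$$\hat p(\omega)=-\frac{(\omega^2+m^2)\hat f(\omega)}{m\eta\,\hat S(\omega)}.$$
Since $\pi/2<2$, the inversion integral can be shifted to $\operatorname{Im}\omega=\pm2$, which gives the bound on $p$.

By construction, $\partial^2-m^2$ annihilates $\cosh^m*\,p-f$, so this difference equals $c_+e^{mU}+c_-e^{-mU}$. Divide by $e^{m|U|}$ and let $U\to\pm\infty$. Dominated convergence gives $c_\pm=2^{-m}\hat p(\mp im)=0$. ∎

**Lemma 6 (An Exact Lattice Identity).** *There is a function $H=\cosh^m*\,p$, with $ce^{-2|\tau|}\le p(\tau)\le Ce^{-2|\tau|}$, which extends analytically to $\mathcal D$, satisfies $|H(U)|\le Ce^{|\operatorname{Re}U|}$ there, and obeys*
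$$\sum_{a\in\mathbb Z}\Delta\,\varphi(U-a\Delta)H(U-a\Delta)=1,\qquad U\in\mathbb R.$$

*Proof.* Let $p_0$ be the convolution of $e^{-2|\tau|}$ with the standard Gaussian density, so that $p_0(\tau)$ is comparable to $e^{-2|\tau|}$. Put $H_0=\cosh^m*\,p_0$ and $H_1(U)=e^{-U^2}$. Both are entire and bounded by $Ce^{|\operatorname{Re}U|}$ for $|\operatorname{Im}U|\le3$.

For $l=0,1$, Poisson summation gives
$$\Sigma_l(U):=\sum_a\Delta\,(\varphi H_l)(U-a\Delta)=\sum_jc_{l,j}\,e^{2\pi ijU/\Delta},\qquad c_{l,j}=\int(\varphi H_l)(v)e^{-2\pi ijv/\Delta}dv.$$
The numbers $c_{l,0}$ lie between two positive constants. For $j\ne0$, a contour shift by $3$ gives $|c_{l,j}|\le Ce^{9\lambda/2-6\pi|j|\lambda/m}$. On $\mathcal D$, the $j$-th term is therefore at most $Ce^{9\lambda/2-2\pi|j|\lambda/m}\le Ce^{-|j|\lambda}$. Hence $|\Sigma_l-c_{l,0}|\le Ce^{-\lambda}$ on $\mathcal D$.

It follows that $f_1=H_1(c_{0,0}-\Sigma_0)/\Sigma_1$ satisfies $\|f_1\|\le Ce^{-\lambda}$. Since $\Sigma_0$ and $\Sigma_1$ have period $\Delta$, the function $H=(H_0+f_1)/c_{0,0}$ obeys the identity. Finally, $\eta^{-1}e^{-\lambda}\le6^{1-C_0}$. For large $C_0$, Lemma 5 thus gives $f_1=\cosh^m*\,p_1$ with $|p_1|\le p_0/2$. ∎

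### 5.2 The Key Lemma

Truncating the lattice to about $B$ points leaves an error $e^{-cB^2/\kappa}$, which is too large for the additive sensor. We therefore deconvolve the discarded tail and move it to a central lattice point.

Let $B\ge110\kappa$ be an integer, and put
$$\epsilon=\frac2B,\qquad\sigma^2=\lambda\epsilon^2,\qquad Q=\frac{B^2}{1000\kappa}\ge12\kappa,\qquad R=\frac{B^2}{90\kappa},\qquad\zeta=e^{-Q^2/(4\kappa)}.$$

**Lemma 7 (Fractional Representation).** *Let $G_x(u)=e^{xu+\sigma^2u^2/2}$. For $x\in[-1,1]$ and integers $|a|<B$, there are functions $p_{x,a}\ge0$, jointly measurable in $(x,\tau)$, such that*
$$F_{x,a}(u)=\int\big[e^{a\epsilon u}\cosh(\epsilon u-\tau)\big]^mp_{x,a}(\tau)\,d\tau,\qquad F_x=\sum_{|a|<B}F_{x,a}$$
*satisfy*
$$F_x\le G_x\ \text{ on }\mathbb R,\qquad F_x\ge(1-\zeta)G_x\ \text{ on }[-R,R],\tag{8}$$
$$\sum_a|a\epsilon-x|\,F_{x,a}(u)\le C(\eta+\sigma+\sigma^2|u|)\,G_x(u),\qquad u\in\mathbb R.\tag{9}$$

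*Proof.* Put
$$U=\epsilon u,\qquad\xi=\frac{x}{m\epsilon},\qquad U_a=(a-\xi)\Delta,\qquad w_a=\frac{e^{-(a-\xi)^2/(2\kappa)}}{\sqrt{2\pi\kappa}}.$$
Completing the square gives $w_ae^{maU}=G_x(u)\,\Delta\,\varphi(U-U_a)$. By Lemma 6,
$$G_x(u)=\sum_{a\in\mathbb Z}w_ae^{maU}H(U-U_a).$$
Let $\Theta(U)$ be the part of this sum with $|a|\ge B$. On the real line, $0\le\Theta(U)\le G_x(u)$.

*The tail.* Let $a_0=\lfloor\xi+1/2\rfloor$. Since $|\xi|\le0.6B$, we have $|a_0|<B$, and $d=|a-\xi|\ge0.4B$ for every term of $\Theta$. Let $U\in\mathcal D$ and $V=|\operatorname{Re}U|$. Then
$$
\begin{aligned}
|w_ae^{m(a-a_0)U}H(U-U_a)|&\le C\kappa^{-1/2}\exp\Big(-\frac{d^2}{2\kappa}+dV+2V+\frac d{\kappa m}\Big)\\
&\le C\kappa^{-1/2}\exp\Big(-\frac{d^2}{4\kappa}+2\kappa V^2+2V\Big).
\end{aligned}
$$
We used $dV\le d^2/(8\kappa)+2\kappa V^2$ and $d\ge8/m$. Since $d^2/(8\kappa)\ge20Q$, summation gives
$$|e^{-ma_0U}\Theta(U)|\le C\exp(2\kappa V^2+2V-20Q).\tag{10}$$

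*An analytic cutoff.* Let $b=\sqrt{Q/(2\kappa)}$, so that $\epsilon R\le b$. Let $\chi$ be the convolution of $\mathbf 1_{[-2b,2b]}$ with the density of $\mathcal N(0,1/Q)$. This function is entire, lies in $[0,1]$ on $\mathbb R$, and satisfies $1-\chi\le e^{-Qb^2/2}=\zeta$ on $[-b,b]$. On $\mathcal D$,
$$|\chi(U)|\le\exp\big(2Q-Q(V-2b)_+^2/2\big).$$
Moreover,
$$2\kappa V^2+5V\le3\kappa V^2+C\le6\kappa(V-2b)_+^2+12Q+C.$$
Together with (10) and $Q\ge12\kappa$, this yields $\|e^{-ma_0U}\chi\Theta\|\le Ce^{-6Q}$.

*The correction.* Define $f_2$ by
$$w_{a_0}e^{ma_0U}f_2(U-U_{a_0})=\chi(U)\Theta(U).$$
Since $|U_{a_0}|\le1$ and $w_{a_0}\ge c\kappa^{-1/2}$, we have $\|f_2\|\le C\sqrt\kappa\,e^{-6Q}\le Ce^{-\lambda}$. For large $C_0$, Lemma 5 gives $f_2=\cosh^m*\,p_2$ with $|p_2|\le p$, where $p$ is from Lemma 6. Set
$$p_{x,a}(\tau)=w_a\,\big(p+\mathbf 1\{a=a_0\}\,p_2\big)(\tau-U_a)\ge0.$$
All operations used are measurable in $x$. We obtain $F_x(u)=G_x(u)-(1-\chi(U))\Theta(U)$, which proves (8).

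For (9), note that
$$F_{x,a}(u)\le CG_x(u)\,\Delta\,\varphi(U-U_a)e^{|U-U_a|},\qquad a\epsilon=\frac{x+\sigma^2u+\sigma\sqrt\lambda\,(U_a-U)}m.$$
Because $\Delta\le\lambda^{-1/2}$, the sum $\sum_a\Delta\,\varphi(U-U_a)e^{|U-U_a|}(1+\sqrt\lambda\,|U-U_a|)$ is bounded by a constant. This proves (9). ∎

### 5.3 Finishing the Proof of Theorem 2

Put $\beta=\eta+\sigma$. Assume for now that $\beta$ is below a small constant and that $(T+1)\zeta\le\eta$.

*Step 1: two level laws.* For $\gamma=(a,\tau)$ with $|a|<B$, define a probability on the levels $z_\pm=(a\pm1)\epsilon$ by
$$\pi_\gamma(z_\pm)=\frac{e^{\mp\tau+\psi(z_\pm)}}{2N_\gamma},$$
where $N_\gamma$ is the normalizing constant. By (1), its likelihood relative to $g_0$, as a function of $u=s(y)$, is
$$\ell_\gamma(u):=\sum_z\pi_\gamma(z)e^{zu-\psi(z)}=\frac{e^{a\epsilon u}\cosh(\epsilon u-\tau)}{N_\gamma}.$$
Let $\rho_x(\{a\}\times d\tau)=e^{-\psi(x)}N_\gamma^m\,p_{x,a}(\tau)\,d\tau$. Then
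$$\int\ell_\gamma(u)^m\rho_x(d\gamma)=e^{-\psi(x)}F_x(u).\tag{11}$$

Since $\psi$ is bounded and Lipschitz on $[-2,2]$, we have $e^{-\psi(x)}\ell_\gamma(0)^{-m}=1+O(\eta+\epsilon+|a\epsilon-x|)$. Integrate this against $e^{\psi(x)}\ell_\gamma(0)^m\rho_x(d\gamma)$, whose $a$-marginal is $F_{x,a}(0)$. By (8) and (9), the total mass of $\rho_x$ is $1+O(\beta)$. Let $\bar\rho$ be the supremum of these masses over $x\in[-1,1]$.

*Step 2: the design.* Add an absorbing symbol $\dagger$, with $\pi_\dagger$ the point mass at $2$ and $\ell_\dagger(u)=e^{2u-\psi(2)}$. Define a law $\mathbb Q$ on paths $\omega=(x_t,\gamma_t)_{t\le T}$ as follows. First draw $(x_t)$ from the law of the state. Then, until absorption, draw $\gamma_t$ from $\rho_{x_t}/\bar\rho$, assigning the missing mass to $\dagger$. The missing mass is at most $C\beta$.

Draw $\Gamma_k$ and $\omega_k$ as in Lemma 2, and keep them fixed. The process $X^A$ selects an index $k$ with probability proportional to $\Gamma_k^{-1/m}$. It then draws its values independently from the laws $\pi_{\gamma_t}$ listed in $\omega_k$. It uses at most $2B+1$ levels, all in $\epsilon\mathbb Z\cap[-2,2]$.

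Fix $t$ and the observations, and write $u_i=s(\mathbf y_i)$. The filter (2) is exactly the ratio in Lemma 2, with
$$\Lambda=\prod_{i\le t}\ell_{\gamma_i}(u_i),\qquad Z=\frac{\sum_zz\,\pi_{\gamma_t}(z)e^{zu_t-\psi(z)}}{\ell_{\gamma_t}(u_t)}\in[-2,2].$$
Averaging over the design therefore gives
$$\mathbb E\big(\mathcal E^A_t-\Pi(Z)\big)^2\le4\eta.\tag{12}$$
It remains to compare $\Pi(Z)$ with $\widehat X_t$. We do so on the event $\mathcal G=\{\max_{i\le T}|u_i|\le R\}$.

*Step 3: surviving paths.* Put
$$L_t=\int\prod_{i\le t}e^{x_iu_i-\psi(x_i)}\,d\mathbb Q,\qquad D_t=\prod_{i\le t}\frac{e^{\sigma^2u_i^2/2}}{\bar\rho},\qquad L_{-1}=D_{-1}=1.$$
By (8) and (11), the mass of $\{\gamma_t\ne\dagger\}$ under $\Lambda^md\mathbb Q$ lies between $(1-\eta)D_tL_t$ and $D_tL_t$.

For the same reason, under $\Pi(\cdot\mid\gamma_t\ne\dagger)$ the path $(x_i)$ has density $1+O(\eta)$ with respect to the true posterior. Given that path, the index $a$ of $\gamma_t$ has law $F_{x_t,a}(u_t)/F_{x_t}(u_t)$, and $|Z-a\epsilon|\le\epsilon$. By (9),
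$$\big|\Pi(Z\mid\gamma_t\ne\dagger)-\widehat X_t\big|\le C\beta(1+|u_t|).\tag{13}$$

*Step 4: absorbed paths.* The paths absorbed at time $j\le t$ have $\Lambda^md\mathbb Q$-mass at most
$$C\beta\,D_{j-1}L_{j-1}\prod_{i=j}^te^{2mu_i-m\psi(2)}.$$
Let $P_i$ be the true conditional density of $\mathbf y_i$ given the past, so that $P_i(\mathbf y_i)=g_0(\mathbf y_i)L_i/L_{i-1}$. Divide by the surviving mass, and use $\bar\rho=1+O(\beta)$ and $\psi(2m)-m\psi(2)=O(\eta)$. On $\mathcal G$, this gives
$$\Pi(\gamma_t=\dagger)\le C\beta\sum_{j\le t}\ \prod_{i=j}^te^{C\beta}\,\frac{g_{2m}(\mathbf y_i)}{P_i(\mathbf y_i)}.\tag{14}$$

The density $P_i$ is a mixture of the $g_x$ with $|x|\le1$. Let $\theta=m-1/2\ge1/3$. The Cauchy-Schwarz inequality and the convexity of $\psi$ give
$$\int\sqrt{g_{2m}P_i}\le\Big(\int g_{2m}e^{-\theta s}\int P_ie^{\theta s}\Big)^{1/2}\le e^{\psi(1+\theta)-\frac12\psi(1)-\frac12\psi(1+2\theta)}\le r<1.$$
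Here $r$ depends only on the sensor, because $\psi''\ge c$ on $[1,2]$.

A probability is at most its square root. Take square roots term by term in (14) and condition successively on the past. For small $\beta$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Pi(\gamma_t=\dagger)\big]\le C\sqrt\beta\sum_{k\ge1}(re^{C\beta})^k\le C\sqrt\beta.\tag{15}$$

*Step 5: parameters.* Both filters are bounded by $2$, and $\mathbb Eu_t^2\le C$. Combining (12), (13) and (15),
$$\max_{t\le T}\mathbb E(\mathcal E^A_t-\widehat X_t)^2\le C\big(\sqrt\beta+\mathbb P(\mathcal G^c)\big).$$
The statistic $s(\mathbf y_i)$ has Gaussian tails for the additive sensor and exponential tails for the variance sensor. In both cases, $\mathbb P(\mathcal G^c)\le C(T+1)e^{-cR^{q/2}}$.

First fix $\eta$ small in terms of $\delta$. Then $\sigma=O_\delta(1/B)$, $\zeta\le e^{-c_\delta B^4}$ and $R^{q/2}\ge c_\delta B^q$. Take $B=\lfloor(A-1)/2\rfloor$. If $C_\delta$ is large enough, all conditions imposed above hold and the error is at most $\delta$. ∎

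## 6 Proof of Theorem 3

In this section, $R=R_T$ and $T$ is large.

### 6.1 A Reweighted Dithered Quantizer

Choose $\theta>0$ with $(1+\theta)(2+\theta)<2+\vartheta$, and set
$$k=\Big\lceil\frac{(2+\theta)\log T}{\log\log T}\Big\rceil,\qquad\epsilon=\frac2{\theta k}.$$
Let $M$ be the density of a sum of $k$ independent uniform variables on $[-\epsilon/2,\epsilon/2]$. It is supported in $[-1/\theta,1/\theta]$, and its Laplace transform is
$$h(y)=\Big(\frac{\sinh(\epsilon y/2)}{\epsilon y/2}\Big)^k.$$
For real $y$ and $j\ne0$, we have $|h(y+2\pi ij/\epsilon)|\le h(y)\,|\epsilon y/(2\pi j)|^k$. Poisson summation therefore gives, for $|y|\le2R$,
$$\sum_{z\in\epsilon\mathbb Z}\epsilon M(z-x)e^{(z-x)y}=\sum_je^{2\pi ijx/\epsilon}\,h(y+2\pi ij/\epsilon)=h(y)\big(1+O(\zeta)\big),\tag{16}$$
where $\zeta=(\epsilon R)^k=T^{-1-\theta/2+o(1)}$.

Put $w_x(z)=\epsilon M(z-x)e^{(z^2-x^2)/2}$ and $\bar w=\sup_{|x|\le1}\sum_zw_x(z)$. By (16),
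$$\sum_zw_x(z)g_z(y)=h(y)g_x(y)\big(1+O(\zeta)\big).$$
Given the state, and until absorption, let $X^A_t=z$ with probability $w_{X_t}(z)/\bar w$. With the remaining probability, $X^A$ is absorbed at one extra level $z_*$. At most $(1+\theta)k+2\le A$ levels are used.

For fixed $T$, the contributions of absorbed paths to the numerator and denominator of (2) vanish uniformly on $\widehat\Omega_T$ as $z_*\to\infty$. The rest of the denominator is bounded below there. We may thus choose $z_*$ so that these paths change the filter by at most $1/T$.

On the surviving paths, the factors $h(y_i)/\bar w$ cancel. The state path is weighted by its true posterior, up to a factor $1+O(T\zeta)=1+o(1)$. Given $X_t=x$, the level $z$ has weight proportional to $M(z-x)e^{(z-x)y_t}$. Under this last law, (16) and $1\le h(y)\le e^{k\epsilon^2y^2/24}$ give
$$\mathbb Ee^{R|z-x|}\le C\,\frac{h(y_t+R)+h(y_t-R)}{h(y_t)}\le Ce^{k\epsilon^2R^2}.$$
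By Jensen's inequality, $\mathbb E|z-x|\le C/R+4R/(\theta^2k)\to0$. All estimates are uniform in the state, in $t\le T$ and on $\widehat\Omega_T$. This proves (a). ∎

### 6.2 The Converse

Let $d$ be the least odd integer not smaller than $(2-\vartheta)\log T/\log\log T$. By adding unused levels, we may assume that there are exactly $d$ levels at each time. Define
$$v_j=\Big(j-\frac d2\Big)\frac Rd\quad(0\le j\le d),\qquad P(y)=\prod_{j=1}^d\sinh\frac{y-(v_{j-1}+v_j)/2}d.$$
The function $P$ is odd. Expanding the product gives $P(y)=\int e^{xy-x^2/2}\,\nu(dx)$ for an odd signed measure $\nu$ on $[-1,1]$, of total variation at most $e^{(1+R)/2}$. Its positive and negative parts $\nu^\pm$ have equal mass.

The signs of $P(v_i)$ alternate, and
$$|P(v_i)|\ge\Big(\frac R{d^2}\Big)^d\prod_{j=1}^d\Big|i-j+\frac12\Big|\ge\Big(\frac R{2d^2}\Big)^di!\,(d-i)!\ge\Big(\frac R{4ed}\Big)^d.$$
Let $L_\pm(y)=\int e^{xy-x^2/2}\nu^\pm(dx)$. Then $L_+-L_-=P$ and $L_\pm(v_i)\le e^{2R}$. At each $v_i$, the larger of $L_\pm$ exceeds the smaller by a factor of at least
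$$1+e^{-2R}\Big(\frac R{4ed}\Big)^d=1+T^{-1+\vartheta/2+o(1)}.\tag{17}$$

Let $X_T$ be a fair sign. Given $X_T=\pm1$, let $X_0,\dots,X_{T-1}$ be i.i.d. with law proportional to $\nu^\pm$. At $y_T=0$,
$$\widehat X_T=\tanh\Big(\frac12\sum_{t<T}\log\frac{L_+(y_t)}{L_-(y_t)}\Big).$$
Put $\mathcal V_\pm=\{v_i:\pm P(v_i)>0\}$. By (17), $\widehat X_T=\pm1+o(1)$ uniformly on $\mathcal V_\pm^T\times\{0\}\subset\widehat\Omega_T$.

Now take any approximation. For each $t<T$, consider the $d\times(d+1)$ matrix $(g_z(v_j))$, where $z$ runs through the levels at time $t$ in increasing order. All its maximal minors are positive, by strict total positivity of the Gaussian kernel [15]. By Cramer's rule, it has a null vector with strictly alternating signs. So there are weights $b_t(v)>0$ with
$$\sum_{v\in\mathcal V_+}b_t(v)g_z(v)=\sum_{v\in\mathcal V_-}b_t(v)g_z(v)\quad\text{for every level }z\text{ at time }t.$$
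Multiply these identities over $t$. The numerator of (2) then has the same sum over $\mathcal V_+^T\times\{0\}$ as over $\mathcal V_-^T\times\{0\}$, with positive weights $\prod_{t<T}b_t(y_t)$. It cannot be positive throughout the first set and negative throughout the second. At some point, therefore, $|\mathcal E^A_T-\widehat X_T|\ge1-o(1)$. By continuity, the same holds on an open set. This proves (b). ∎

## 7 Conclusion

For arbitrary bounded states and any sensor satisfying Assumption 1, no finite level design makes the convergence theorem of [1] uniform in time. The necessary growth can nevertheless be very slow. For the additive sensor, $A$ levels sustain a fixed mean square accuracy for $\exp(\Theta(A^4))$ steps, and for the variance sensor for $\exp(\Theta(A^2))$ steps. Requiring uniform accuracy on the event of [1] shortens the first horizon to $A^{(1/2+o(1))A}$.

Our constructions use levels outside the range of the state and are not claimed to admit efficient recursive implementations. We leave open the optimal rates when the levels must stay in $[-1,1]$, and matching upper bounds for general sensors.

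## Appendix: Proof of Lemma 2

The points $(\Gamma_k^{-1/m},\omega_k)$ form a Poisson process with intensity $mw^{-1-m}dw\,\mathbb Q(d\omega)$. By the mapping theorem, the points $(\Gamma_k^{-1/m}\Lambda(\omega_k),\omega_k)$ form one with intensity $mw^{-1-m}dw\,\Lambda(\omega)^m\mathbb Q(d\omega)$. After a common rescaling of the weights, this intensity becomes $mw^{-1-m}dw\,\Pi(d\omega)$.

The ratio in the lemma thus has the law of $\sum_kP_kZ(\omega'_k)$, where $P_k=\Gamma_k^{-1/m}/S$, $S=\sum_k\Gamma_k^{-1/m}$, and the $\omega'_k$ are i.i.d. with law $\Pi$, independent of the $P_k$. Its mean is $\Pi(Z)$ and its variance is $\operatorname{Var}_\Pi(Z)\,\mathbb E\sum_kP_k^2$. Using $\mathbb Ee^{-rS}=e^{-\Gamma(1-m)r^m}$, the identity $S^{-2}=\int_0^\infty re^{-rS}dr$ and Mecke's formula,
$$\mathbb E\sum_kP_k^2=\int_0^\infty r\,e^{-\Gamma(1-m)r^m}\,m\,\Gamma(2-m)\,r^{m-2}\,dr=\frac{\Gamma(2-m)}{\Gamma(1-m)}=1-m.\qquad∎$$
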